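# The Guaranteed Number of Edges in an Inherently Nondominated Pareto Front Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** An inherently nondominated Pareto front approximation joins known Pareto optimal outcomes by polytopes without creating dominance. We ask how many edges can be guaranteed when the vertices are $m$ given outcomes with $k$ objectives. The answer is exactly $m-1$ for two and three objectives, and it has order $m^{1/(k-1)}$ for every fixed $k\ge4$. The same answer holds if the segments are tested only against the known outcomes and not against each other. Already for three objectives, a connected approximation need not exist. If the polytopes must belong to the Delaunay triangulation, no edge is guaranteed: for every $k\geq 3$ there are 30 outcomes for which the only such approximation consists of the outcomes themselves.

**Keywords** Multiobjective Optimization · Inherent Nondominance · Interpolation · Delaunay Triangulation · Scarf Complex · Orthogonal Surface

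## 1 Introduction

When Pareto optimal outcomes are expensive to compute, a decision maker may explore an interpolation of a few known outcomes instead of the actual Pareto front. Hartikainen *et al.* (2011) require the interpolation to be inherently nondominated, meaning that none of its vectors dominates another. They obtain one by deleting polytopes from the Delaunay triangulation of the known outcomes. This construction underlies the PAINT method (Hartikainen *et al.*, 2012) and its successors (Hartikainen and Lovison, 2015; Hartikainen *et al.*, 2019).

The construction returns a maximal approximation, but maximality does not say how much survives the deletions. For two objectives, the result is the polygonal line through all outcomes (Hartikainen *et al.*, 2011, Theorem 9). For more objectives, it is not evident that even one segment between two outcomes can be kept. The same issue arises in the a priori error estimate of that paper (Theorem 12), which is a maximum over the $r$ segments that can individually be added to the outcomes without creating dominance. We ask how small $r$ can be, and how many such segments can always be used together.

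Holes in PAINT approximations are discussed in (Nowak and Küfer, 2020), but we know of no earlier guarantee for arbitrary outcomes with more than two objectives. The closest result belongs to computational geometry. Babu *et al.* (2014) show that the two Delaunay graphs of a planar point set defined by upward and downward equilateral triangles have a connected intersection. In our setting, this gives $m-1$ segments when $k=3$ and the outcomes lie in a plane with a positive normal. Connectedness fails without that assumption, so a different argument is needed.

Two other lines of work are related. Danciger *et al.* (2016) construct Delaunay decompositions of mutually spacelike points, relying on a quadratic form that the Pareto order lacks for $k\geq3$. Rey (2026) bounds the number of pairwise componentwise minima of an antichain, without asking whether a pair is obstructed by a third point.

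In this paper, we prove that the guaranteed number of segments between $m$ outcomes is $m-1$ for $k=2,3$ and of order $m^{1/(k-1)}$ for every fixed $k\geq4$ (Theorem 4). Thus three is the only number of objectives for which the exponent differs from $1/(k-1)$. We also prove that, for $k\ge3$, the Delaunay triangulation can miss all usable segments (Theorem 5).

Our lower bounds use Scarf sets (Scarf, 1973; Bayer *et al.*, 1998) and a transversal theorem of Tardos (1995) and Kaiser (1997). They are similar in spirit to Kelly's and Melchior's proofs of the Sylvester–Gallai theorem (see (Borwein and Moser, 1990)). Our examples are built from the corners and flats of orthogonal surfaces (Felsner and Kappes, 2008).

Sections 2 and 3 contain definitions and background. Section 4 proves the lower bounds and Section 5 the matching upper bounds. Section 6 gives two examples, Section 7 treats the Delaunay triangulation, and Section 8 concludes.

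## 2 Notation and Definitions

Throughout, $k\ge2$. We write $x\leqq y$ if $x_i\le y_i$ for all $i$, and $x<y$ if $x_i<y_i$ for all $i$. The vector $x$ *dominates* $y$ if $x\leqq y$ and $x\ne y$. Two vectors are *comparable* if $x\leqq y$ or $y\leqq x$. The componentwise maximum and minimum are $x\vee y$ and $x\wedge y$, and $x^+=x\vee0$. The unit vectors are $e^1,\dots,e^k$, and $[x,y]$ is the line segment from $x$ to $y$.

A *complex* is a finite collection of polytopes that is closed under taking faces and in which any two members intersect in a common, possibly empty, face. Its *body* is the union of its members, and its *edges* are its one-dimensional members.

**Definition 1** A subset of $\mathbb R^k$ is *inherently nondominated* if none of its vectors dominates another. An *outcome set* is a finite nonempty inherently nondominated set. It is *generic* if no two of its vectors agree in any component.

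**Definition 2** Let $P$ be an outcome set. A segment $[p,q]$ with distinct $p,q\in P$ is *admissible* if $P\cup[p,q]$ is inherently nondominated. An *interpolation* of $P$ is a complex with vertex set $P$ and an inherently nondominated body.

Let $r(P)$ be the number of admissible segments and $g(P)$ the greatest number of edges in an interpolation. Every edge of an interpolation is admissible, so $g(P)\le r(P)$. We denote by $r_k(m)$ and $g_k(m)$ the minima of these quantities over all outcome sets of $m$ vectors in $\mathbb R^k$. By the following lemma, generic sets attain both minima.

**Lemma 1** *For every outcome set $P$ there is an invertible matrix $T$ with positive entries such that $TP$ is a generic outcome set, $r(TP)\le r(P)$ and $g(TP)\le g(P)$.*

*Proof* Each difference of two distinct outcomes has a positive and a negative component. This remains true after multiplication by a matrix $T$ near the identity. The positive matrices near the identity form a nonempty open set, so we can also avoid the finitely many hyperplanes $(T(p-q))_i=0$.

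If $x$ dominates $y$, then $Tx$ dominates $Ty$. Hence $T^{-1}$ maps admissible segments and interpolations of $TP$ to those of $P$. $\square$

Every outcome set lies on a connected Pareto front. Indeed, the function $\varphi(z)=\min_{p\in P}\max_i(T(z-p))_i$ is continuous, is strictly increasing in every variable and vanishes on $P$. Its zero set is the Pareto front of $\{z:\varphi(z)\ge0\}$ and is a continuous graph over the hyperplane $\sum_i z_i=0$. The obstructions found below therefore occur even on fronts without gaps.

## 3 Background on Scarf Sets and Transversals

**Definition 3** A nonempty subset $F$ of a generic outcome set $P$ is a *Scarf set* if no other subset of $P$ has the same componentwise maximum.

The following facts are standard (see (Bayer *et al.*, 1998)). We include the short proof.

**Proposition 1** *A set $F$ with componentwise maximum $u$ is a Scarf set if and only if every member of $F$ agrees with $u$ in some component and no $s\in P\setminus F$ satisfies $s\leqq u$. If $f_j$ is the number of Scarf sets with $j$ members, then $f_1=|P|$, $f_j=0$ for $j>k$, and $f_1-f_2+f_3-\dots=1$.*

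*Proof* Let $u$ be the maximum of some nonempty subset. Put $P_u=\{s\in P:s\leqq u\}$, and let $F_u$ consist of the members of $P_u$ that agree with $u$ in some component. By genericity, $|F_u|\le k$, and the subsets with maximum $u$ are exactly those between $F_u$ and $P_u$. This gives the characterization and the claims on $f_1$ and $f_j$.

In the sum $\sum_{F\neq\emptyset}(-1)^{|F|-1}=1$, the subsets with maximum $u$ cancel unless $F_u=P_u$. This gives the last identity. $\square$

The next result is due to Tardos (1995) and Kaiser (1997). It is usually stated for closed intervals of the real line. The version below follows by giving the intervals integer endpoints and rounding the transversal points down.

**Proposition 2** *Consider a family of nonempty subsets of a finite linearly ordered set, each a union of at most $d$ intervals. If at most $\nu$ members are pairwise disjoint, then some set of at most $(d^2-d+1)\nu$ elements meets every member.*

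## 4 Constructing Interpolations from Clear Pairs

In this section, $P$ is a generic outcome set with $m\ge2$ vectors. We use only segments whose admissibility can be verified by comparing components.

**Definition 4** A pair of distinct outcomes $p,q\in P$ is *clear* if no $s\in P\setminus\{p,q\}$ satisfies $s\leqq p\vee q$ or $s\geqq p\wedge q$. Two different clear pairs *conflict* if their segments have comparable relative interior points.

**Lemma 2** *The segment of a clear pair is admissible. The segments of any family of clear pairs without conflicts are the edges of an interpolation.*

*Proof* Since $q-p$ has components of both signs, $[p,q]$ is inherently nondominated. Its vectors lie between $p\wedge q$ and $p\vee q$, so none is comparable with a third outcome. This proves the first claim and shows that the segment contains no third outcome.

In the absence of conflicts, relative interior points of different segments are incomparable and hence also distinct. Thus the segments meet only in common endpoints, and their union with $P$ is inherently nondominated. $\square$

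### 4.1 Any Number of Objectives

A *cut* is a pair $(i,c)$, where $c$ is the $i$th component of some outcome. For an ordered pair of distinct outcomes, define the nonempty set of cuts
$$G(p,q)=\{(i,c):p_i\le c<q_i\}.$$

**Lemma 3** *Every set $G(p,q)$ contains a set $G(p',q')$ for which $p',q'$ is a clear pair.*

*Proof* It suffices to show that $G(p,q)$ properly contains another set of this form when $p,q$ is not clear.

Suppose that a third outcome satisfies $s\leqq p\vee q$. Then $s_i>p_i$ implies $s_i<q_i$, so $G(p,s)\subset G(p,q)$. Such an index $i$ exists because $s$ does not dominate $p$. The cut $(i,s_i)$ shows that the inclusion is proper.

Suppose instead that $s\geqq p\wedge q$. Then $s_i<q_i$ implies $s_i>p_i$, so $G(s,q)\subset G(p,q)$. Such an index exists because $q$ does not dominate $s$. The cut $(i,p_i)$ shows that the inclusion is proper. $\square$

**Lemma 4** *If a set $C$ of cuts meets $G(p,q)$ for every ordered clear pair, then $|C|\ge k(m^{1/(k-1)}-1)$.*

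*Proof* By Lemma 3, $C$ meets every $G(p,q)$. Let $\tau_i$ be the number of cuts in $C$ with index $i$, and let $\kappa_i(p)$ count those with $c<p_i$. For $p\neq q$, cuts in $G(p,q)$ and $G(q,p)$ give indices $i,j$ with $\kappa_i(p)<\kappa_i(q)$ and $\kappa_j(p)>\kappa_j(q)$.

Hence $\kappa$ remains injective after any one component is deleted. Delete a component $l$ with largest $\tau_l$. The inequality of arithmetic and geometric means gives
$$m\le\prod_{i\ne l}(1+\tau_i)\le(1+|C|/k)^{k-1}.\qquad\square$$

**Theorem 1** *For all $k\ge2$ and $m\ge2$,*
$$r_k(m)\ge\frac k2\left(m^{1/(k-1)}-1\right)\qquad\text{and}\qquad g_k(m)\ge\frac{m^{1/(k-1)}-1}{k\,2^k}.$$

*Proof* By Lemma 1, it suffices to consider generic $P$. Choose one cut from $G(p,q)$ for each ordered clear pair. By Lemma 2, this gives at most $2r(P)$ cuts, so Lemma 4 yields the first bound.

Order the cuts lexicographically. Each $G(p,q)$ is then a union of at most $k$ intervals. By Proposition 2 and Lemma 4, there are at least $(m^{1/(k-1)}-1)/k$ ordered clear pairs with pairwise disjoint sets $G(p,q)$. At least a fraction $2^{-k}$ of them have the same index set $I=\{i:p_i<q_i\}$. These determine different segments, because reversing a pair replaces $I$ by its complement.

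Suppose that two of them, $(a,b)$ and $(c,d)$, conflict, with relative interior points $x\in[a,b]$ and $y\in[c,d]$ satisfying $x\leqq y$. For $i\notin I$ we have $b_i<x_i\le y_i<c_i$. For $i\in I$ we have $a_i<x_i\le y_i<d_i$, and the disjointness of $G(a,b)$ and $G(c,d)$ forces $b_i\le c_i$. Since some index lies outside $I$, the outcome $b$ dominates $c$, a contradiction. Lemma 2 now gives the second bound. $\square$

### 4.2 Three Objectives

For $k=3$, Theorem 1 gives only the order $\sqrt m$. We obtain the exact bound by combining Proposition 1 with an injection.

**Lemma 5** *If $k=3$, then there are at least $m-1$ clear pairs.*

*Proof* Proposition 1 gives $f_2-f_3=m-1$. It therefore suffices to map the Scarf pairs that are not clear injectively to Scarf triples.

Let $\{p,q\}$ be such a pair, named so that $q_l>p_l$ for exactly one index $l$. Some third outcome $w$ satisfies $w\geqq p\wedge q$. Choose it with $w_l$ as large as possible, and call it the *witness* of the pair.

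Since $q$ does not dominate $w$, we have $p_l<w_l<q_l$. Since $w\leqq p\vee q$ fails, $w_i>p_i$ for some $i\ne l$. Since $p$ does not dominate $w$, the remaining index $j$ satisfies $q_j<w_j<p_j$. Thus $w$ exceeds both $p$ and $q$ in component $i$ and lies strictly between them in the other two components.

Among the outcomes $s$ with $s_j<p_j$ and $s_l<q_l$, which include $w$, let $t$ have the smallest $i$th component. We have $t_i>p_i$ because $\{p,q\}$ is a Scarf pair. Hence $\{p,q,t\}$ is a Scarf triple, in which $t$ attains the maximum of component $i$, and $t_i\le w_i$. Assign this triple to the pair.

Suppose that a triple $\{t^1,t^2,t^3\}$, where $t^i$ attains the maximum of component $i$, is assigned to two pairs. After permuting the objectives, these are $\{t^2,t^3\}$ and $\{t^1,t^3\}$. Their witnesses $w$ and $w'$ satisfy
$$w_1\ge t^1_1,\qquad t^3_2<w_2<t^2_2,\qquad t^2_3<w_3<t^3_3,$$
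$$t^3_1<w'_1<t^1_1,\qquad w'_2\ge t^2_2,\qquad t^1_3<w'_3<t^3_3.$$
In particular $w\neq w'$, and by symmetry we may assume $w'_3>w_3$.

Now $w'_3>t^2_3$ and $w'_2\ge t^2_2$. Since $t^2$ does not dominate $w'$, it follows that $t^3_1<w'_1<t^2_1$. Thus $t^3$ exceeds $t^2$ only in the third component, so $w$ was chosen to maximize that component. However, $w'\notin\{t^2,t^3\}$ and
$$w'\geqq(t^3_1,t^3_2,t^2_3)=t^2\wedge t^3.$$
This contradicts the choice of $w$. $\square$

**Lemma 6** *If $k=3$, then no two clear pairs conflict.*

*Proof* Suppose that relative interior points $x\in[a,b]$ and $y\in[c,d]$ of different clear pairs satisfy $x\leqq y$.

If the pairs share an outcome, say $a=c$, then $\lambda(b-a)\leqq\mu(d-a)$ for some $\lambda,\mu>0$. If $\lambda\ge\mu$, this gives $b\leqq a\vee d$. Otherwise it gives $d\geqq a\wedge b$. Both are impossible.

Assume that the four outcomes are distinct. Since $x\leqq y$,

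$(*)$ there is no component in which both $a$ and $b$ exceed both $c$ and $d$.

Because $c,d$ is clear, each of $a$ and $b$ exceeds $c\vee d$ in some component. By $(*)$ these components differ, say
$$a_1>\max(c_1,d_1),\qquad b_2>\max(c_2,d_2).$$
Because $a,b$ is clear, each of $c$ and $d$ exceeds $a\vee b$ in some component, which must be the third. Each of them is also below $a\wedge b$ in some component, which must then be the first or the second. By $(*)$ these components differ, say
$$c_1<\min(a_1,b_1),\qquad d_2<\min(a_2,b_2).$$
Applying $(*)$ again gives $c_1<d_1$ and $d_2<c_2$.

Now delete the third component. In the plane, $[c,d]$ is inherently nondominated, $c<b$ and $d<a$. Writing $x=\lambda a+(1-\lambda)b$, we obtain $\lambda d+(1-\lambda)c<x\leqq y$. Thus one vector of the planar segment $[c,d]$ dominates another, a contradiction. $\square$

**Theorem 2** *Every set of $m$ outcomes with two or three objectives has an interpolation with at least $m-1$ edges.*

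*Proof* For $k=3$, combine Lemmas 1, 2, 5 and 6. For $k=2$, append a constant third component. $\square$

## 5 The Construction of Outcome Sets with Few Admissible Segments

We first show that the corners of a staircase surface can be perturbed so that each flat part of the surface supports at most one admissible segment. We then construct, for $k\ge4$, a surface with many corners and few flat parts.

### 5.1 Corner Systems

Let $A\subset(\mathbb R\cup\{+\infty\})^k$ and $B\subset(\mathbb R\cup\{-\infty\})^k$ be finite sets, whose members we call *upper* and *lower corners*. Corners $a\in A$ and $b\in B$ are *$i$-neighbors* if $a_i=b_i$ and $a_j>b_j$ for all $j\ne i$. This is the relation between a local upper bound and its defining points in (Klamroth *et al.*, 2015).

**Definition 5** The pair $(A,B)$ is a *corner system* if

- (C1) no two distinct members of $A$, and no two distinct members of $B$, are comparable,
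- (C2) there are no $a\in A$ and $b\in B$ with $b<a$, and
- (C3) for every $i$, every corner with a finite $i$th component has an $i$-neighbor.

Let $\Gamma_i$ be the graph that joins $i$-neighbors among the corners with a finite $i$th component. The connected components of $\Gamma_1,\dots,\Gamma_k$ are the *flats* of the system.

A *realization* replaces the infinite components by real numbers as follows. Fix $R$ so that all finite components lie in $[-R,R]$. Replace each $+\infty$ by any number above $R$ and each $-\infty$ by any number below $-R$. The numbers may depend on the corner and the component. We write $\bar u$ for the realization of a corner $u$. Notice that $u_i<v_i$ implies $\bar u_i<\bar v_i$.

**Theorem 3** *Fix a realization of a corner system and select one pair of neighbors in each flat. There are distinct vectors $\tilde u$, $u\in A\cup B$, arbitrarily close to the vectors $\bar u$, that form an outcome set in which only selected pairs can span admissible segments. This conclusion persists under all sufficiently small perturbations of the vectors $\tilde u$.*

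*Proof* First, no $a\in A$ and $b\in B$ satisfy $a\leqq b$. Otherwise $a$ would be finite, and a $1$-neighbor of $a$ would dominate $b$, contrary to (C1). In particular, $A$ and $B$ are disjoint. Let $m=|A|+|B|$.

For each $i$, list the vertices of $\Gamma_i$ one flat after another. Begin each flat with its selected pair, and continue so that every further corner has an $i$-neighbor earlier in the list. For small $\delta>0$, put $\eta_i(u)=\delta^{\,m+1-\nu}$ if $u$ has position $\nu$ in this list. Then $\eta_i(u)\le\delta$, and
$$\eta_i(u)\le\delta\,\eta_i(v)\quad\text{whenever $u$ precedes $v$.}\tag{1}$$
For finite components, define
$$\tilde a_i=a_i-\eta_i(a)\quad(a\in A),\qquad\tilde b_i=b_i+\eta_i(b)\quad(b\in B).$$
For infinite components, use the realized values.

Let $u\neq v$ be corners. If $u_i<v_i$ for some $i$, then $\tilde u_i<\tilde v_i$ for small $\delta$. Otherwise $v\leqq u$, which forces $u\in A$ and $v\in B$. By (C2), $u_i=v_i$ for some $i$, and again $\tilde u_i<\tilde v_i$. Hence the perturbed corners are distinct and form an outcome set.

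Now consider a pair that is not selected. We claim that, up to the symmetry $(A,B)\mapsto(-B,-A)$, its members can be named $u,v$ so that $u\in A$ has an $i$-neighbor $w$ for some $i$ and either

- (a) $v_i>u_i$, or
- (b) $v\in B$, $v_i=u_i$, and both $u$ and $w$ precede $v$ in the list for $\Gamma_i$.

For two corners of the same kind, (C1) and (C3) give (a). For $u\in A$ and $v\in B$, condition (C2) gives an index with $v_i\ge u_i$, and both values are finite. A strict inequality gives (a).

In the case of equality, the symmetry lets us assume that $u$ precedes $v$. Let $w$ be the earliest $i$-neighbor of $u$. If $u$ is not first in its flat, then $w$ precedes $u$. If $u$ is first, then $w$ immediately follows $u$, and $w\neq v$ because $u,w$ is selected. In both cases (b) holds, which proves the claim.

Put $t=\sqrt\delta$ and $z=(1-t)\tilde u+t\tilde v$. For $j\ne i$, the difference $z_j-\tilde w_j$ tends to $\bar u_j-\bar w_j>0$ as $\delta\to0$. In component $i$,
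$$z_i-\tilde w_i=t(\tilde v_i-u_i)-(1-t)\eta_i(u)-\eta_i(w).$$
In case (a), this is at least $\sqrt\delta(\bar v_i-u_i-\delta)-2\delta$. In case (b), it is at least $(\sqrt\delta-2\delta)\eta_i(v)$ by (1). Both bounds are positive for small $\delta$. Thus $\tilde w<z$, and $[\tilde u,\tilde v]$ is not admissible.

For a fixed small $\delta$, the conclusion rests on finitely many strict inequalities, so it persists under small perturbations. $\square$

### 5.2 Corner Systems with Few Flats

Let $\Lambda=\{-N,\dots,N\}^k$. Let $U\subset\Lambda$ be an *upper set*, i.e., $z\in U$ and $z\leqq z'\in\Lambda$ imply $z'\in U$. For $-N<c\le N$, define
$$\Phi_{i,c}=\{z\in U:z_i=c,\ z-e^i\notin U\}.$$
Call a set *linked* if any two of its members are joined by a sequence in the set whose consecutive terms are comparable. Every set closed under $\vee$, including the empty set, is linked.

**Lemma 7** *If all sets $\Phi_{i,c}$ are linked, then there is a corner system with at most $2kN$ flats whose lower and upper corners correspond bijectively to the minimal elements of $U$ and the maximal elements of $\Lambda\setminus U$, respectively.*

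*Proof* For a minimal $x\in U$, put $b(x)_j=x_j-\frac12$ if $x_j>-N$, and $b(x)_j=-\infty$ otherwise. For a maximal $y\in\Lambda\setminus U$, put $a(y)_j=y_j+\frac12$ if $y_j<N$, and $a(y)_j=+\infty$ otherwise.

Condition (C1) is immediate. We have $b(x)_j<a(y)_j$ exactly when $x_j\le y_j$, which gives (C2). Moreover, $b(x)$ and $a(y)$ are $i$-neighbors exactly when $x-e^i\leqq y$, since this inequality forces $x_i=y_i+1$.

If $x_i>-N$, then $x-e^i$ lies below a maximal element of $\Lambda\setminus U$. If $y_i<N$, then $y+e^i$ lies above a minimal element of $U$. This gives (C3).

For $z\in\Phi_{i,c}$, consider all minimal $x\leqq z$ and all maximal $y\geqq z-e^i$. Both kinds exist, and every such $b(x)$ is an $i$-neighbor of every such $a(y)$. They therefore lie in one flat $K(z)$ of $\Gamma_i$. Two comparable members of $\Phi_{i,c}$ have a common minimal $x$ below them, so they determine the same flat. Since $\Phi_{i,c}$ is linked, $K$ is constant on it.

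Every flat of $\Gamma_i$ contains some $b(x)$, and it equals $K(x)$ with $x\in\Phi_{i,x_i}$. Hence there is at most one flat for each pair $(i,c)$. $\square$

Let $k\ge4$, $n\geq k$ and $N=2^{k-3}n$. Define the linear forms
$$\ell_2(z)=\frac{z_1+z_2}2,\qquad\ell_j(z)=\frac{\ell_{j-1}(z)+z_j}2\quad(3\le j\le k-2),\qquad\ell_*(z)=\frac{z_{k-1}+z_k}2.$$
All their nonzero coefficients are powers of two between $2^{3-k}$ and $1/2$. For $z\in\mathbb Z^k$, put
$$H(z)=\lfloor\ell_{k-2}(z^+)\rfloor+\lfloor\ell_*(z^+)\rfloor.$$
Reading indices modulo $k$, define the upper set
$$U=\{z\in\Lambda:\ H(z)\ge n\ \text{ and }\ z_{j-2}+z_j^+\ge0\ \text{ for all }j\}.\tag{2}$$
The first condition produces many corners. The rounding leaves room to move within each $\Phi_{i,c}$, and the other conditions join the pieces of this set.

**Lemma 8** *The set (2) has at least $\binom{n-1}{k-1}$ minimal elements, and all its sets $\Phi_{i,c}$ are linked.*

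*Proof* Let $\omega_j$ be the coefficient of $z_j$ in $\ell_{k-2}+\ell_*$. For positive integers with $n_1+\dots+n_k=n$, put $z_j=n_j/\omega_j$. Then $z\in U$ and $H(z-e^j)=n-1$ for every $j$, so $z$ is minimal. This proves the first claim.

Fix $i$ and $c$. If $c\le0$, then lowering $z_i$ from $c$ does not change $z^+$. Hence
$$\Phi_{i,c}=\{z\in U:z_i=c,\ z_{i+2}^+=-c\},$$
which is closed under $\vee$.

If $c\ge1$, then $\Phi_{i,c}=\Phi'\cup\Phi''$, where
$$\Phi'=\{z\in U:z_i=c,\ z_{i-2}=-c\},\qquad\Phi''=\{z\in U:z_i=c,\ H(z-e^i)<n\}.$$
The set $\Phi'$ is closed under $\vee$. It remains to join each $z\in\Phi''$ to $\Phi'$. Since $z\leqq z^+\in\Phi''$, we may assume $z\geqq0$.

Choose the form
$$\ell=\ell_*\ \text{ if }i\le2,\qquad\ell=\ell_{i-1}\ \text{ if }3\le i\le k-1,\qquad\ell=\ell_{k-2}\ \text{ if }i=k.$$
It involves $z_{i-2}$ and at least one other variable $z_l$, but not $z_i$. For integer vectors, we have $\lfloor\ell_j\rfloor=\lfloor(\lfloor\ell_{j-1}\rfloor+z_j)/2\rfloor$. Consequently, on nonnegative vectors, $H$ depends on the variables of $\ell$ only through $\lfloor\ell\rfloor$.

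As long as $z_{i-2}>0$, repeat the following step. If the fractional part of $\ell(z)$ is at least $1/2$, decrease $z_{i-2}$ by one. Otherwise increase $z_l$ by one.

The coefficients are at most $1/2$, so each step preserves $\lfloor\ell(z)\rfloor$. It therefore preserves both $H(z)$ and $H(z-e^i)$. The vector stays in $\Lambda$, because $H(z-e^i)<n$ implies $\omega_lz_l<n$. It also stays nonnegative, and hence in $\Phi''$. Each increase raises the fractional part by a fixed positive amount, so the process ends with $z_{i-2}=0$.

Finally, replace $z_{i-2}$ by $-c$. This leaves $z^+$ unchanged and gives a comparable vector in $\Phi'$. $\square$

### 5.3 The Guaranteed Number of Edges

To reach every value of $m$, we combine outcome sets.

**Lemma 9** *For all $m,m'\ge1$, it holds that $r_k(m+m')\le r_k(m)+r_k(m')+1$.*

*Proof* Take generic sets $P$ and $Q$ attaining the two minima. Translate $Q$ so that all its first components exceed those of $P$. Then translate it by $-M(0,1,\dots,1)$. For large $M$, the union is an outcome set.

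Let $p\in P$ and $q\in Q$, and suppose that some $s\in P\cup Q$ satisfies $p_1<s_1<q_1$. The vector $z=(1-t)p+tq$ with $z_1=s_1$ has a parameter $t\in(0,1)$ independent of $M$. For large $M$, the vector $z$ dominates $s$ if $s\in P$, and is dominated by $s$ if $s\in Q$. Only one pair $(p,q)$ has no such $s$, so at most one segment between $P$ and $Q$ is admissible.

An admissible segment of the union with both ends in one part is also admissible for that part. The bound follows. $\square$

**Theorem 4** *Let $m\ge2$.*

1. *If $k=2$ or $k=3$, then $g_k(m)=r_k(m)=m-1$.*
2. *For every $k\ge4$ there are constants $c_k,C_k>0$, independent of $m$, such that*
$$c_k\,m^{1/(k-1)}\le g_k(m)\le r_k(m)\le C_k\,m^{1/(k-1)}.$$

*Proof* Since $r_k(1)=0$, Lemma 9 gives $r_k(m)\le m-1$. Together with Theorem 2, this proves the first part. The lower bound in the second part follows from Theorem 1.

Let $k\ge4$ and $\alpha=1/(k-1)$. A subset of $\Lambda$ without distinct comparable members has at most $(2N+1)^{k-1}$ elements, because deleting a component is injective on it. Thus Lemmas 7 and 8 and Theorem 3 give, for each $n\geq k$, a number $m_n$ with
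$$\binom{n-1}{k-1}\le m_n\le2(2N+1)^{k-1}\qquad\text{and}\qquad r_k(m_n)\le2kN.$$

For large $m$, take the largest $n$ with $2(2N+1)^{k-1}\le m$ and put $m'=m_n$. For the finitely many remaining $m\geq1$, put $m'=1$. There is a constant $\gamma\in(0,1)$, depending only on $k$, such that in all cases
$$\gamma m\le m'\le m\qquad\text{and}\qquad r_k(m')\le km^\alpha.$$
With $r_k(0)=0$, Lemma 9 yields $r_k(m)\le(k+1)m^\alpha+r_k(m-m')$. Iterating gives
$$r_k(m)\le\frac{k+1}{1-(1-\gamma)^\alpha}\,m^\alpha.\qquad\square$$

**Corollary 1** *For $k\ge4$ and $m\geq2$, there is a set of $m$ outcomes of which all but $2C_km^{1/(k-1)}$ are isolated points in the body of every interpolation.*

*Proof* An outcome that is not isolated is an endpoint of an edge, and hence of an admissible segment. $\square$

## 6 Examples

For two objectives, the $m-1$ edges connect all outcomes. The first example shows that this fails for three objectives, although the count remains valid.

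*Example 1* Let $A$ consist of the three cyclic shifts of $a=(+\infty,1,0)$. Let $B$ consist of $o=(0,0,0)$ and the three cyclic shifts of $b=(1,-\infty,0)$. This is a corner system. Its flats are $\{a,b,o\}$ in $\Gamma_3$, $\{a,(0,1,-\infty)\}$ in $\Gamma_2$, and their cyclic shifts.

Select the pair $a,b$ and its shifts in the three larger flats. Theorem 3 gives seven outcomes in $\mathbb R^3$ such that $\tilde o$ lies on no admissible segment. These outcomes have no connected interpolation.

*Example 2* Let $k=2d$ with $d\geq2$, and divide the components into $d$ pairs. Let $A$ consist of the $d$ vectors that equal $(0,0)$ on one pair and $+\infty$ elsewhere. Let $B$ consist of the $2^d$ vectors that equal $(0,-\infty)$ or $(-\infty,0)$ on each pair. This is a corner system in which every $\Gamma_i$ is a star. Hence
$$r_{2d}(2^d+d)\le2d.$$

In particular, the bound $m-1$ fails for six outcomes with four objectives. Theorem 1 gives $r_k(m)\ge\frac12\ln m$ for every $k$, and the example shows that this logarithmic order cannot be improved when the number of objectives is unrestricted.

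## 7 Interpolation within the Delaunay Triangulation

The vertices of every polytope in a Delaunay triangulation of $P$ lie on an *empty sphere*, i.e., on the boundary of an open ball disjoint from $P$. We now use the freedom in Theorem 3 to select only pairs that lie on no empty sphere.

**Theorem 5** *For every $k\ge3$ there is a set $P$ of 30 outcomes in $\mathbb R^k$ such that $P\cup K$ fails to be inherently nondominated for every Delaunay polytope $K$ with at least two vertices. For $k=3$, this holds on a nonempty open set of configurations.*

*Proof* It suffices to treat $k=3$. For larger $k$, append zero components and intersect empty spheres with the original space.

*The corner system.* For $0<\varepsilon<1/5$, define
$$\begin{aligned}
a^1&=(\varepsilon,+\infty,0),&b^1&=(\varepsilon,5\varepsilon,-1),\\
a^2&=(2\varepsilon,+\infty,-1),&b^2&=(2\varepsilon,1,-\infty),\\
a^3&=(3\varepsilon,1,-1),&b^3&=(3\varepsilon,5\varepsilon,-\infty),\\
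a^4&=(4\varepsilon,5\varepsilon,0),&b^4&=(4\varepsilon,4\varepsilon,-\infty).
\end{aligned}$$
Let $\sigma$ exchange the first two components. Let $A^0$ consist of the eight vectors $a^j,\sigma a^j$ and $B^0$ of the seven vectors $b^j,\sigma b^j$. Put $A=A^0\cup(-B^0)$ and $B=-A$. There are 30 corners.

Condition (C1) within $A^0$ and within $B^0$ is read from the list. A member of $A^0$ has a larger first and a smaller third component than a member of $-B^0$, which completes (C1).

For (C2), compare the first two components. In these, none of $b^2,b^3,b^4$ is strictly below a member of $A^0$. The corner $b^1$ is strictly below only $a^2$ and $a^3$, which have the same third component as $b^1$. The first component excludes $b<a$ for $b\in B^0$, $a\in-B^0$. The third excludes it for $b\in-A^0$, $a\in A^0$. The other cases are symmetric.

Table 1 lists the flats up to $\sigma$ and negation. Every finite component of every corner is represented, so (C3) holds. In the last row, each upper corner is a neighbor of each lower corner. Select the pairs shown in the table and, in the remaining flats, their images under these symmetries.

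**Table 1** Flats and selected pairs. The last two columns refer to the limit points (3).

| Graph | Flat | Selected pair | Relation | Weighted sums of squared norms |
|---|---|---|---|---|
| $\Gamma_1$ | $a^1,b^1$ | $a^1,b^1$ | $a^1+4b^1=4a^3+a^4$ | $20>8$ |
| $\Gamma_1$ | $a^2,b^2$ | $a^2,b^2$ | $28a^2+4b^2=15a^1+17b^4$ | $544>512$ |
| $\Gamma_1$ | $a^3,b^3$ | $a^3,b^3$ | $12a^3+4b^3=3a^1+13b^4$ | $424>256$ |
| $\Gamma_1$ | $a^4,b^4$ | $a^4,b^4$ | $3a^4+b^4=4b^1$ | $16>4$ |
| $\Gamma_2$ | $a^3,b^2$ | $a^3,b^2$ | $28a^3+8b^2=9a^1+27b^4$ | $864>576$ |
| $\Gamma_2$ | $a^4,b^1,b^3$ | $a^4,b^3$ | $9a^4+b^3=10b^1$ | $100>10$ |
| $\Gamma_3$ | $a^2,a^3,b^1$ | $a^2,b^1$ | $a^2+b^1=2a^3$ | $6>4$ |
| $\Gamma_3$ | $\pm a^1,\pm a^4,\pm\sigma a^1,\pm\sigma a^4$ | $a^1,-a^1$ | $a^1+(-a^1)=2a^4$ | $32>0$ |

*The realization.* Replace the infinite components of $a^1,a^2,b^2,b^3,b^4$ by $4,2,-10,-10,-4$, respectively, and extend by symmetry. As $\varepsilon\to0$, the realized corners tend to the following points and their symmetric images, for which we keep the same names:
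$$\begin{aligned}
a^1&=(0,4,0),&a^2&=(0,2,-1),&a^3&=(0,1,-1),&a^4&=(0,0,0),\\
b^1&=(0,0,-1),&b^2&=(0,1,-10),&b^3&=(0,0,-10),&b^4&=(0,0,-4).
\end{aligned}\tag{3}$$
Each relation in Table 1 has the selected pair on its left side and equal coefficient sums on both sides. The last column is obtained by replacing each point in the relation by its squared Euclidean norm.

The convex hull of the limit points contains the octahedron with vertices $\pm4e^1,\pm4e^2,\pm4e^3$. Every selected limit segment meets the interior of this octahedron.

*No empty spheres.* Suppose that some selected pair lies on an empty sphere in each of a sequence of configurations tending to the limit configuration. Describe each sphere by a function
$$\pi(z)=\alpha\|z\|^2+\beta^Tz+\gamma,\qquad\alpha>0,$$
with a coefficient vector of unit length. Along a subsequence, these functions converge to a nonzero function $\pi$ with $\alpha\ge0$. This function is nonnegative at all limit points and vanishes at the selected pair.

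Sum $\pi$ over the two sides of the corresponding relation, with the given weights. The left sum is zero, the right sum is nonnegative, and the affine terms contribute equally to both. The last column of Table 1 therefore forces $\alpha=0$. Now $\pi$ is affine, nonnegative on the octahedron and zero at an interior point. It vanishes identically, a contradiction.

Hence, in all configurations near the limit, no selected pair lies on an empty sphere. Choose $\varepsilon$ small and apply Theorem 3 with a small perturbation. In the resulting outcome set, and in all nearby ones, no two vertices of a Delaunay polytope span an admissible segment. $\square$

For these outcomes, the construction of Hartikainen *et al.* (2011) returns only the 30 points. For $k=3$, Theorem 2 shows that the same outcomes have an interpolation with at least 29 edges.

## 8 Concluding Remarks on Guaranteed Interpolation

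Inherent nondominance always permits some interpolation between two or more known outcomes. In particular, the maximum in the a priori error estimate of Hartikainen *et al.* (2011) is never taken over an empty family. The guaranteed number of edges is linear in $m$ exactly when there are at most three objectives.

The results separate two reasons for a sparse approximation. The first is the choice of the Delaunay triangulation, which can lose every admissible segment. For generic outcomes with three objectives, this loss can be avoided by starting from the clear pairs. They require only comparisons of objective values and do not depend on the scales of the objectives. The second reason is the restriction of the vertices to known outcomes. From four objectives on, this restriction alone can leave almost all outcomes isolated, whichever polytopes are tried.

These are worst-case statements. The examples from Theorem 3 are stable under small perturbations, but they involve widely separated scales, and we make no claim about typical samples. The constants in Theorem 4 and the number 30 in Theorem 5 have not been optimized.
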